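\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\title{Stochastic Convex Optimization for Graph-Dependent Samples:\\ Sharp Rates and a Superadditive Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

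\begin{abstract}
We study the dimension-free minimax risk of stochastic convex optimization when the dependence among the observations is described by a graph $G$. Existing guarantees are no better than those obtained from a largest independent subsample. We show that a weighted regularized estimator has excess risk $O(\vartheta^{-1/4})$, where $\vartheta$ is the Lov\'asz number of $G$. Our main result is that this exponent is optimal: for every order of $\vartheta$, we construct a graph on which no estimator does better. We also determine the worst-case rate at every level of smoothness; for unit smoothness it is $\vartheta^{-1/3}$. In contrast, two independent samples with graph $G$ always give risk $O(\vartheta^{-3/8})$, and $k$ independent samples give the minimax rate $(k\vartheta)^{-1/2}$ for every $G$ once $k$ is of order $\log\log\vartheta$. A second independent data set can therefore reduce the minimax risk by a polynomial factor. Consequently, no graph parameter that is additive over independent copies can serve as the effective sample size for convex learning.
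\end{abstract}

\section{Introduction}

Dependent training examples are common in ranking, spatial prediction, network data, and studies that take several measurements from each unit \citep{usunier2005,zhangamini2024}. Two comparisons may involve the same item, two sensors may cover overlapping regions, and two users may share a neighbor. It is often easier to say which examples are independent than to quantify the dependence among the others. A dependency graph records exactly this information. A basic question is how much can be learned from a sample with a given graph, and which graph parameter takes the place of the sample size.

The classical answer is based on coloring. \citet{janson2004} split a graph-dependent sum into sums of independent variables and obtained a Hoeffding inequality with $n$ replaced by $n/\chi_f$, where $\chi_f$ is the fractional chromatic number. The same decomposition underlies the Rademacher bounds of \citet{usunier2005} and the PAC-Bayes bounds of \citet{ralaivola2010}. Other work limits the strength of the dependence, through mixing coefficients \citep{agarwalduchi2013} or Dobrushin's condition \citep{dagan2019}. A dependency graph imposes no such limit on adjacent observations.

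Stochastic convex optimization is a standard model for learning in high dimension. With $n$ independent observations, a convex Lipschitz loss over a Euclidean ball can be minimized to accuracy $n^{-1/2}$ in any dimension \citep{nemirovski1983}. Uniform convergence fails in this model \citep{shalev2010,feldman2016}, so the dimension-free rate is proved by online-to-batch conversion or by stability \citep{bousquet2002}. Both arguments need an observation that is independent of the predictor on which it is evaluated.

Two developments extend these arguments to dependency graphs. \citet{zhang2019} proved stability bounds in terms of the maximum degree and the forest complexity. \citet{abeles2025} built online learners that respect the graph; with online gradient descent, their reduction gives excess risk of order $(\chi_f/n)^{1/2}$. For convex losses, neither guarantee improves on the rate $\alpha^{-1/2}$ obtained by keeping a largest independent set, of size $\alpha$, and discarding the rest. To our knowledge, it has remained open which graphs permit dimension-free convex learning, at what rate, and whether the rate is governed by an effective sample size of the usual kind.

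We address these questions in terms of the Lov\'asz number $\vartheta(G)$, which can be arbitrarily large when $\alpha=2$. Let $\cR_\beta(G)$ be the minimax excess risk for convex, $1$-Lipschitz, $\beta$-smooth losses, with $\beta=\infty$ allowed. We prove that
\[
 \sup_{G:\ \vartheta(G)\geq t}\cR_\beta(G)
 \asymp\min\Big\{t^{-1/4},\ \max\big\{t^{-1/2},(\beta/t)^{1/3}\big\}\Big\}.
\]
The main work is the lower bound. It requires a graph on which every bounded mean can be estimated to accuracy $t^{-1/2}$, although convex learning is polynomially harder. We then show that this difficulty disappears under replication. On the graphs that are hardest for nonsmooth losses, the risk is of order $t^{-1/4}$ with one sample, at most of order $t^{-3/8}$ with two independent samples, and at most of order $t^{-1/2}$ with $O(\log\log t)$ of them. This rules out $n/\chi_f$, $\alpha$, $\vartheta$, and every other parameter that is additive over copies as an effective sample size. We also obtain matching bounds for every graph replicated at least that many times and for spectral expanders.

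Section~\ref{sec:model} defines the sampling model and the minimax risk, and Section~\ref{sec:estimator} describes the estimators. Section~\ref{sec:bounds} states the upper and lower bounds. Section~\ref{sec:ess} draws the consequences for the effective sample size. All proofs are in the appendix.

\paragraph{Notation.}
Let $[n]=\{1,\ldots,n\}$, and let $\one$ be the vector of ones. Vector norms are Euclidean, $\norm{\cdot}_{\rm op}$ is the operator norm, and $\succeq$ is the positive semidefinite order. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants, unless another dependence is stated. The disjoint union of $k$ copies of a graph $G$ is $kG$. The set of neighbors of a vertex $i$ in a graph $H$ is $H(i)$.

\section{Model and minimax risk}\label{sec:model}
\subsection{Observations and graph dependence}
Let $G$ be a finite simple graph with vertex set $V=[n]$. A sample $(Z_i)_{i\in V}$ in a measurable space $\cZ$ is \emph{$G$-dependent with marginal $P$} if every $Z_i$ has law $P$ and
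\begin{equation}\label{eq:model}
 (Z_i)_{i\in A}\ \text{ is independent of }\ (Z_j)_{j\in B}
\end{equation}
whenever $A,B\subset V$ are disjoint and no edge joins them. This is the strong form of graph dependence \citep{zhangamini2024}. Lower bounds proved under \eqref{eq:model} also hold under the weaker form that restricts $A$ to a single vertex. A $kG$-dependent sample consists of $k$ independent units, each with dependency graph $G$.

\subsection{Loss and population target}
A learning problem is a triple $(W,\cZ,f)$ that satisfies the following condition for a given $\beta\in(0,\infty]$.

\begin{assumption}\label{ass:loss}
The set $W$ is a compact convex subset of the unit ball of $\RR^d$ that contains $0$. The loss $f:\RR^d\times\cZ\to\RR$ is measurable in $z$, is convex and $1$-Lipschitz in $w$, and is normalized by $f(0,z)=0$. If $\beta<\infty$, then $f(\cdot,z)$ has a $\beta$-Lipschitz gradient.
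\end{assumption}

The population risk is $F(w)=\int f(w,z)\,dP(z)$. Define the minimax risk
\[
 \cR_\beta(G)=\sup_{(W,\cZ,f)}\ \inf_{\widehat w}\ \sup_Q\
 \Big\{\E_QF(\widehat w)-\min_{w\in W}F(w)\Big\},
 \qquad \cR(G)=\cR_\infty(G).
\]
The first supremum ranges over problems of every finite dimension $d$. The estimator takes values in $W$, knows $G$ and the problem, and may be randomized. The last supremum ranges over all $G$-dependent laws $Q$, with $F$ computed from the marginal of $Q$. When $G$ has no edges, $\cR(G)\asymp n^{-1/2}$.

\subsection{The Lov\'asz number and score variance}
We use two formulas of \citet[Theorems 3 and 5]{lovasz1979}:
\begin{align}
 \vartheta(G)&=\min\big\{t>0:\ \Sigma\succeq\one\one\tp/t
   \ \text{ for some admissible }\Sigma\big\},\label{eq:thetamin}\\
 \vartheta(G)&=\max\sum_{i\in V}\ip{e}{v_i}^2.\label{eq:thetamax}
\end{align}
In \eqref{eq:thetamin}, a symmetric matrix is admissible if it has unit diagonal and $\Sigma_{ij}=0$ for distinct nonadjacent $i,j$. This is the largest-eigenvalue formula written for the matrix $tI+\one\one\tp-t\Sigma$. In \eqref{eq:thetamax}, the vectors $e$ and $v_i$ have unit length, and $v_i\perp v_j$ for adjacent $i,j$. The Lov\'asz number is at least the independence number $\alpha(G)$, is additive over disjoint unions, and can be computed by semidefinite programming \citep{knuth1994}. By \eqref{eq:thetamax}, deleting a vertex lowers it by at most one.

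Fix a maximizer in \eqref{eq:thetamax} and put $q_i=\ip{e}{v_i}^2/\vartheta(G)$. These weights are nonnegative and sum to one. The next statement is Lov\'asz's tensor product argument in probabilistic form.

\begin{proposition}[Score variance]\label{prop:score}
For a $G$-dependent sample with marginal $P$ and a measurable $g:\cZ\to\RR^d$ with $\norm{g(z)}\leq1$,
\[
 \E\Big\|\sum_iq_ig(Z_i)-\int g\,dP\Big\|^2\leq\frac1{\vartheta(G)}.
\]
\end{proposition}

\section{Proximal estimator}\label{sec:estimator}
\subsection{Weighted regularized risk minimization}
For a center $c\in W$ and a penalty $\lambda>0$, define the estimator and its population counterpart by
\begin{equation}\label{eq:prox}
 \widehat w_{\lambda,c}=\argmin_{w\in W}\Big\{\sum_iq_if(w,Z_i)+\frac\lambda2\norm{w-c}^2\Big\},
 \qquad
 \widetilde w_{\lambda,c}=\argmin_{w\in W}\Big\{F(w)+\frac\lambda2\norm{w-c}^2\Big\}.
\end{equation}
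Both objectives are strongly convex, so both minimizers are unique.

\subsection{Refinement across independent units}
Let $V_1,\ldots,V_k$ be disjoint nonempty vertex sets with no edge between different sets. Let $\vartheta_s$ be the Lov\'asz number of the subgraph induced by $V_s$. Set
\begin{equation}\label{eq:schedule}
 \varepsilon=\prod_{s=1}^k\big(2^s\vartheta_s^{-1/2}\big)^{2^{-s}},\qquad
 r_0=1,\qquad \lambda_s=\frac{\varepsilon}{2^sr_{s-1}^2},\qquad
 r_s=\frac1{\lambda_s\sqrt{\vartheta_s}}.
\end{equation}
Starting from $w_0=0$, let $w_s$ be the estimator \eqref{eq:prox} computed from the observations in $V_s$, with the weights of that subgraph, center $w_{s-1}$, and penalty $\lambda_s$. The output is $w_k$.

Chains of proximal problems on fresh data, and the error decomposition we use for them, appear in \citet{feldman2020}, \citet{davis2021}, and \citet{asi2024}. The schedule \eqref{eq:schedule} squares the error radius at each step, up to a scale factor, so that very few units are needed.

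\section{Estimation bounds}\label{sec:bounds}
\subsection{Oracle inequality}

\begin{theorem}[Weighted oracle inequality]\label{thm:oracle}
Suppose \eqref{eq:model} and Assumption~\ref{ass:loss} hold, and write $\vartheta=\vartheta(G)$. For every fixed $c\in W$ and $\lambda>0$,
\begin{align}
 \E\norm{\widehat w_{\lambda,c}-\widetilde w_{\lambda,c}}^2&\leq\frac1{\lambda^2\vartheta},\label{eq:distance}\\
 \E F(\widehat w_{\lambda,c})&\leq\min_{w\in W}\Big\{F(w)+\frac\lambda2\norm{w-c}^2\Big\}
 +\min\Big\{\frac1{\lambda\sqrt\vartheta},\ \frac1{\lambda\vartheta}+\frac\beta{2\lambda^2\vartheta}\Big\}.\label{eq:oracle}
\end{align}
\end{theorem}

The proof reduces the sampling error to one weighted average in a Hilbert space and absorbs it by curvature. \citet{li2026} handles between-unit variation in weighted regression in this way. Concentration of the subgradient at the population minimizer is also used by \citet{carmon2024}.

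For $t\geq1$, define the rate function
\[
 \phi_\beta(t)=\min\Big\{t^{-1/4},\ \max\big\{t^{-1/2},(\beta/t)^{1/3}\big\}\Big\}.
\]
It equals $t^{-1/2}$ for $\beta\leq t^{-1/2}$, equals $t^{-1/4}$ for $\beta\geq t^{1/4}$, and equals $(\beta/t)^{1/3}$ in between.

\begin{corollary}[Rate for a general graph]\label{cor:rate}
For every $G$ and $\beta$, we have $\cR_\beta(G)\leq2\phi_\beta(\vartheta(G))$.
\end{corollary}

\subsection{Independent units}
\begin{theorem}[Refinement bound]\label{thm:units}
Under \eqref{eq:model} and Assumption~\ref{ass:loss}, the estimator defined by \eqref{eq:schedule} satisfies
\[
 \E F(w_k)-\min_WF\leq6\prod_{s=1}^k\vartheta_s^{-2^{-s-1}}.
\]
In particular, $\cR(kG)\leq6\,\vartheta(G)^{-(1-2^{-k})/2}$ for every $G$ and every $k\geq1$.
\end{theorem}

The exponents for one, two, and three units are $1/4$, $3/8$, and $7/16$.

\subsection{Expander rates}
Theorem~\ref{thm:oracle} uses only pairwise independence of nonadjacent observations. Condition \eqref{eq:model} gives more: each observation is independent of all its nonneighbors jointly. The next result uses this through a stability argument.

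\begin{proposition}[Spectral bound]\label{prop:spectral}
Let $A$ be a nonnegative $n\times n$ matrix with unit row sums such that $A_{ij}=0$ when $i=j$ or $i,j$ are adjacent in $G$. If $\norm{A-\one\one\tp/n}_{\rm op}\leq\rho$, then $\cR(G)\leq2\sqrt\rho$. The bound is attained by regularized risk minimization with equal weights.
\end{proposition}

For example, \citet{alon1994} constructed triangle-free regular graphs with degree of order $n^{2/3}$ and nontrivial eigenvalues $O(n^{1/3})$, whose complements $G$ have $\vartheta(G)\asymp n^{1/3}$. For these graphs, $\alpha(G)=2$ and $\cR(G)=O(\vartheta(G)^{-1/2})$.

\subsection{Lower bound}
A Gaussian shift along the matrix in \eqref{eq:thetamin} gives a bound that holds for every graph and already applies to linear losses in one dimension.

\begin{proposition}[Mean-shift lower bound]\label{prop:lower}
For every $G$ and $\beta$, we have $\cR_\beta(G)\geq\frac15\vartheta(G)^{-1/2}$.
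\end{proposition}

In view of the last two propositions, one might expect the rate $\vartheta^{-1/2}$ for all graphs. Our main theorem shows that Corollary~\ref{cor:rate} is the sharp statement.

\begin{theorem}[Worst-case lower bound]\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for every $t\geq1$ and $\beta\in(0,\infty]$, some graph $G$ satisfies
\[
 \alpha(G)\leq2,\qquad t\leq\vartheta(G)<t+1,\qquad \cR_\beta(G)\geq c_0\,\phi_\beta(t).
\]
The hard problem has dimension $O(t)$. Together with Corollary~\ref{cor:rate}, this gives
\[
 \sup_{G:\ \vartheta(G)\geq t}\cR_\beta(G)\asymp\phi_\beta(t).
\]
\end{theorem}

The hard problem has many independent blocks. In an active block, one direction gives a small gain and is never penalized. In a null block, every candidate direction is penalized by half of the observations. Random penalties of this kind go back to \citet{shalev2010} and \citet{feldman2016}. We arrange that, with small probability, the entire sample of a null block has exactly the law of the sample of an active block. An estimator must then give up a fixed share of the gains or pay a penalty in one of these misleading blocks.

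The difficulty is to plant such an event while keeping \eqref{eq:model} and a large Lov\'asz number. On the planted event, the nonneighbors of a vertex predict its observation. We cancel this prediction with local decoys, in which the nonneighbors look the same but the vertex is biased in the opposite direction. Decoys create negative correlation, which tends to lower $\vartheta$. We offset it by placing decoys for overlapping directions next to one another in the complement of $G$. Appendix~\ref{app:planted} constructs this local model, realizes it approximately on a sparse random graph, and then makes the independence exact.

\section{Effective sample size}\label{sec:ess}
\subsection{Learnability and matching rates}
\begin{corollary}\label{cor:matching}
\begin{enumerate}
\item[(a)] For any sequence of graphs, $\cR(G_j)\to0$ if and only if $\vartheta(G_j)\to\infty$.
\item[(b)] For every $G$ and every integer $k\geq2+2\log_2\log_2\{2\vartheta(G)\}$,
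\[
 \frac1{5\sqrt{k\vartheta(G)}}\leq\cR(kG)\leq\frac{34}{\sqrt{k\vartheta(G)}}.
\]
\item[(c)] Let $G$ be $\Delta$-regular with $1\leq\Delta\leq(n-1)/2$. Suppose its adjacency eigenvalues on $\one^\perp$ are at most $C\sqrt\Delta$ in absolute value. Then $\cR(G)\asymp\Delta^{1/4}n^{-1/2}$, with constants depending only on $C$.
\end{enumerate}
\end{corollary}

Part (c) applies with high probability to a random regular graph of fixed degree $\Delta\geq3$ \citep{friedman2008}. Such a graph has $\alpha=O(n\log\Delta/\Delta)$ \citep{bollobas1981}. Coloring bounds therefore divide its sample size by at least order $\Delta/\log\Delta$, whereas the correct divisor is $\sqrt\Delta$.

\subsection{Failure of additivity}
\begin{corollary}[Superadditivity]\label{cor:super}
For every $t\geq1$ there is a graph $G_t$ with
\[
 \cR(G_t)\asymp t^{-1/4},\qquad \cR(2G_t)\leq6\,t^{-3/8}.
\]
Hence, if a positive graph parameter $N$ satisfies $N(2G)\leq CN(G)$ for a constant $C$ and all $G$, then $\cR(G)\asymp N(G)^{-1/2}$ cannot hold for all graphs.
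\end{corollary}

Measured by the number of independent observations that give the same risk, one $G_t$-dependent sample is worth order $t^{1/2}$, and two are worth at least order $t^{3/4}$. The parameters $n/\chi_f$, $\alpha$, $\vartheta$, and the fractional clique cover number all exactly double from $G$ to $2G$, so the corollary excludes each of them.

We do not determine $\cR(G)$ for each individual graph, and we do not know whether the exponent in Theorem~\ref{thm:units} is sharp for fixed $k\geq2$. The graphs in Theorem~\ref{thm:lower} have a very large number of vertices relative to $t$; we have not tried to reduce it.

\appendix
\section*{Appendix}
\section{Score variance and upper bounds}
\subsection{Proof of Proposition~\ref{prop:score}}
Regard $\xi_i=g(Z_i)-\int g\,dP$ as an element of the Hilbert space of square-integrable random vectors. Its norm is at most one, and $\xi_i\perp\xi_j$ for distinct nonadjacent $i,j$. Since $v_i\perp v_j$ for adjacent $i,j$, the tensors $\xi_i\otimes v_i$ are pairwise orthogonal. Thus $\sum_i\ip e{v_i}\,\xi_i\otimes v_i$ has squared norm at most $\sum_i\ip e{v_i}^2=\vartheta(G)$. Contracting the second factor with the unit vector $e$ does not increase the norm and gives $\vartheta(G)\sum_iq_i\xi_i$. Dividing the squared norm by $\vartheta(G)^2$ proves the claim. \qed

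\subsection{A perturbation bound}
\begin{lemma}\label{lem:perturb}
Let $\Psi:\RR^d\to\RR$ be convex, and let $w'$ minimize $\Psi(w)+\frac\lambda2\norm{w-c}^2$ over $W$. Suppose that $w^\circ\in W$ and $y,\xi\in\RR^d$ satisfy $y+\xi\in\partial\Psi(w^\circ)$ and
\begin{equation}\label{eq:vi}
 \ip{y+\lambda(w^\circ-c)}{w-w^\circ}\geq0\qquad\text{for all }w\in W.
\end{equation}
Then $v=w'-w^\circ$ satisfies
\[
 \lambda\norm v^2+\ip{y+\lambda(w^\circ-c)}v\leq\norm\xi\norm v,
 \qquad \norm v\leq\norm\xi/\lambda.
\]
\end{lemma}
\begin{proof}
Let $\Psi_\lambda$ be the regularized objective. Strong convexity and the optimality of $w'$ give
\begin{align*}
 \Psi_\lambda(w^\circ)&\geq\Psi_\lambda(w')+\tfrac\lambda2\norm v^2,\\
 \Psi_\lambda(w')&\geq\Psi_\lambda(w^\circ)+\ip{y+\xi+\lambda(w^\circ-c)}v+\tfrac\lambda2\norm v^2.
\end{align*}
Add these inequalities and apply Cauchy--Schwarz to obtain the first claim. The second follows from \eqref{eq:vi}.
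\end{proof}

\subsection{Proofs of Theorem~\ref{thm:oracle} and Corollary~\ref{cor:rate}}
Drop the subscripts in \eqref{eq:prox}. By optimality, some $y\in\partial F(\widetilde w)$ satisfies \eqref{eq:vi} with $w^\circ=\widetilde w$. For a finite convex integrand with finite expectation, every subgradient of the expectation is the expectation of a measurable selection of subgradients \citep{rockafellar1982}. Thus $y=\int g\,dP$, where $g(z)\in\partial f(\widetilde w,z)$ and $\norm{g(z)}\leq1$ almost surely. Put $\xi=\sum_iq_ig(Z_i)-y$. Proposition~\ref{prop:score} gives $\E\norm\xi^2\leq1/\vartheta$. Lemma~\ref{lem:perturb}, applied to $\Psi=\sum_iq_if(\cdot,Z_i)$, shows that $v=\widehat w-\widetilde w$ has norm at most $\norm\xi/\lambda$. This proves \eqref{eq:distance}.

Let $F_\lambda(w)=F(w)+\frac\lambda2\norm{w-c}^2$. The Lipschitz condition gives $F(\widehat w)\leq F_\lambda(\widetilde w)+\norm\xi/\lambda$. If $\beta<\infty$, smoothness and the first inequality of Lemma~\ref{lem:perturb} give
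\[
 F(\widehat w)\leq F_\lambda(\widetilde w)+\ip{y+\lambda(\widetilde w-c)}v+\frac{\lambda+\beta}2\norm v^2
 \leq F_\lambda(\widetilde w)+\frac{\norm\xi^2}\lambda+\frac{\beta\norm\xi^2}{2\lambda^2}.
\]
Taking expectations proves \eqref{eq:oracle}.

For the corollary, take $c=0$ and $\lambda=\phi_\beta(\vartheta)$. The first term in \eqref{eq:oracle} is at most $\min_WF+\lambda/2$. If $\lambda=\vartheta^{-1/4}$, the second term is at most $\lambda$. Otherwise $\lambda^2\geq1/\vartheta$ and $\lambda^3\geq\beta/\vartheta$, so it is at most $3\lambda/2$. \qed

\subsection{Proof of Theorem~\ref{thm:units}}
Let $\widetilde w_0$ minimize $F$ over $W$, and put $\widetilde w_s=\widetilde w_{\lambda_s,w_{s-1}}$ for $s\geq1$. By \eqref{eq:model}, the observations in $V_s$ are independent of $w_{s-1}$. Applying \eqref{eq:distance} conditionally on $w_{s-1}$ gives $\E\norm{w_s-\widetilde w_s}^2\leq r_s^2$. This bound also holds for $s=0$. The optimality of $\widetilde w_s$ implies
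\[
 F(\widetilde w_s)\leq F(\widetilde w_{s-1})+\frac{\lambda_s}2\norm{\widetilde w_{s-1}-w_{s-1}}^2.
\]
Summing over $s$ and using the Lipschitz condition at the last step yields
\[
 \E F(w_k)-\min_WF\leq\frac12\sum_{s=1}^k\lambda_sr_{s-1}^2+r_k\leq\frac\varepsilon2+r_k.
\]
By \eqref{eq:schedule}, $r_s/\varepsilon=2^s\vartheta_s^{-1/2}(r_{s-1}/\varepsilon)^2$. Therefore
\[
 \frac{r_k}\varepsilon=\varepsilon^{-2^k}\prod_{s=1}^k\big(2^s\vartheta_s^{-1/2}\big)^{2^{k-s}}=1.
\]
Finally, $\sum_{s\geq1}s2^{-s}=2$ gives $\varepsilon\leq4\prod_s\vartheta_s^{-2^{-s-1}}$. \qed

\subsection{Proof of Proposition~\ref{prop:spectral}}
Let $\widehat w$ minimize $n^{-1}\sum_jf(w,Z_j)+\frac\lambda2\norm w^2$ over $W$. Let $w^{(i)}$ minimize the same objective with weights $A_{ij}$ in place of $1/n$. There are subgradients $g_j\in\partial f(\widehat w,Z_j)$ whose average $\overline g$ satisfies \eqref{eq:vi} with $w^\circ=\widehat w$ and $c=0$. Lemma~\ref{lem:perturb} gives $\lambda\norm{w^{(i)}-\widehat w}\leq\norm{\sum_jA_{ij}g_j-\overline g}$. Since $\norm{g_j}\leq1$, the operator norm bound implies
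\[
 \frac1n\sum_i\norm{w^{(i)}-\widehat w}\leq\frac\rho\lambda
\]
for every sample. By \eqref{eq:model}, $w^{(i)}$ is independent of $Z_i$, so $\E F(w^{(i)})=\E f(w^{(i)},Z_i)$. Using the Lipschitz condition twice,
\[
 \E F(\widehat w)\leq\frac1n\sum_i\E f(\widehat w,Z_i)+\frac{2\rho}\lambda
 \leq\min_WF+\frac\lambda2+\frac{2\rho}\lambda.
\]
Choose $\lambda=2\sqrt\rho$. \qed

\section{A graph-dependent law with a planted component}\label{app:planted}
Fix integers $m\geq6$ and $1\leq T\leq m$, and put
\[
 \pi=\frac1{200T},\qquad \delta=\frac6{mT}\leq1,\qquad U=[m]^5.
\]
We write $\E_u$ for the uniform average over $u=(u_1,\ldots,u_5)\in U$. The alphabet is
\[
 \cX=\{\pm1\}^{[5]\times[m]}\times\{\pm1\}^U,
\]
with elements $x=(g,b)$. Let $P_0$ be the uniform law on $\cX$. For $u\in U$, let $P_u$ have density
\[
 p_u(x)=(1+b_u)\{1+\gamma_u(x)\},\qquad \gamma_u(x)=\frac1{10}\sum_{l=1}^5g_{l,u_l},
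\]
with respect to $P_0$. Since $|\gamma_u|\leq1/2$, we have $(1+b_u)/2\leq p_u\leq3$. Under $P_u$,
\begin{equation}\label{eq:pu}
 b_u=1\ \text{ almost surely},\qquad \E g_{l,a}=\tfrac1{10}1(a=u_l).
\end{equation}
This appendix proves the following statement.

\begin{proposition}[Planted law]\label{prop:planted}
There are a graph $G$ on a finite set $V$, with $\alpha(G)=2$ and $\vartheta(G)\geq mT/18$, and a probability law $Q'$ on $\cX^V$ such that
\[
 Q_0=\frac\pi2\,\E_uP_u^{\otimes V}+\Big(1-\frac\pi2\Big)Q'
\]
is $G$-dependent with marginal $P_0$.
\end{proposition}

\subsection{The local model}
A state is a pair $(x,y)$ in $\cS=\cX\times(U\cup\{*\})$. The first entry is the observation at a vertex. The second specifies the law of the observations at its neighbors in the complement of $G$. States with $y\in U$ are the decoys. Put $\overline p=\E_up_u$ and define the probability densities
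\[
 p_*=\frac{1-4\pi\overline p}{1-4\pi},\qquad r_u=\frac{4-p_u}3\in\Big[\frac13,\frac43\Big].
\]
Let $\mu$ be the measure on $\cS$ with density
\[
 \mu(x,*)=1-4\pi,\qquad \mu(x,u)=\frac{3\pi r_u(x)}{m^5}
\]
with respect to $P_0$ times counting measure. It is strictly positive and has total mass $1-\pi$. Since $3r_u+p_u=4$, for every integer $J\geq0$,
\begin{equation}\label{eq:star}
 \sum_y\mu(x_0,y)\prod_{j=1}^Jp_y(x_j)+\pi\,\E_u\prod_{j=0}^Jp_u(x_j)
 =(1-4\pi)\prod_{j=1}^Jp_*(x_j)+4\pi\,\E_u\prod_{j=1}^Jp_u(x_j).
\end{equation}
The right side does not involve $x_0$. Under this probability density, $x_0$ has law $P_0$ and is independent of $(x_1,\ldots,x_J)$.

\begin{lemma}[Edge law]\label{lem:local}
There is a symmetric nonnegative density $\Gamma$ on $\cS\times\cS$ such that
\begin{equation}\label{eq:rows}
 \sum_{y'}\Gamma(x,y;x',y')=\mu(x,y)\,p_y(x')\qquad\text{for all }x,y,x',
\end{equation}
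and such that every $h:\cS\to\RR$ satisfies
\begin{equation}\label{eq:almostpsd}
 \Gamma[h,h]\geq-\delta\int h^2\,d\mu,
 \qquad\text{where }\ \Gamma[h,h']=\int h(s)h'(s')\,d\Gamma(s,s').
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\tau$ be the following law on $U\times U$. Choose $l\in[5]$ and $u\in U$ uniformly, and then choose $v$ uniformly subject to $v_l=u_l$. This law is symmetric, has uniform marginals, and satisfies $\tau(v\mid u)\leq m^{-4}$. For $x=(g,b)$, $x'=(g',b')$, and $u,v\in U$, define
\begin{align*}
 \Gamma(x,u;x',v)&=\frac\pi2\,\tau(u,v)\,r_u(x)\,r_v(x')\,(1+b_v)(1+b'_u),\\
 \Gamma(x,u;x',*)=\Gamma(x',*;x,u)&=\mu(x,u)p_u(x')-\sum_{v\in U}\Gamma(x,u;x',v),\\
 \Gamma(x,*;x',*)&=1-4\pi\overline p(x)-4\pi\overline p(x')
   +\pi\,\E_up_u(x)p_u(x')+\sum_{u,v\in U}\Gamma(x,u;x',v).
\end{align*}
This function is symmetric, and the first line is nonnegative. The bounds $r_v(x')(1+b_v)\leq8/3$ and $1+b'_u\leq2p_u(x')$ give
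\[
 \sum_{v\in U}\Gamma(x,u;x',v)\leq\tfrac89\,\mu(x,u)p_u(x'),
\]
so the second line is nonnegative. The third line is at least $1-24\pi>0$.

For $y\in U$, identity \eqref{eq:rows} holds by definition. For $y=*$,
\[
 \sum_{v\in U}\Gamma(x,*;x',v)
 =4\pi\overline p(x)-\pi\,\E_up_u(x)p_u(x')-\sum_{u,v\in U}\Gamma(x,u;x',v).
\]
Adding $\Gamma(x,*;x',*)$ gives $1-4\pi\overline p(x')=\mu(x,*)p_*(x')$, as required.

\emph{The quadratic form.} For the rest of this proof, norms and inner products are those of $L_2(P_0)$ for functions on $\cX$, and those of the uniform law for functions on $U$. Write $h(x,y)=\psi(x)+X_y(x)$, where $\psi=h(\cdot,*)$ and $X_*=0$. Set
\[
 a=\int\psi\,dP_0,\qquad t_1(u)=\ip\psi{\gamma_u},\qquad t_2(u)=\ip\psi{b_u(1+\gamma_u)},
\]
so that $\int\psi\,dP_u=a+t_1(u)+t_2(u)$. The coordinates $g_{l,j}$ are orthonormal. The functions $b_u(1+\gamma_u)$ are orthogonal and have squared norm $21/20$. Cauchy--Schwarz and Bessel's inequality give
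\begin{equation}\label{eq:t12}
 \norm{t_1}^2\leq\frac{\norm\psi^2}{20m},\qquad \norm{t_2}^2\leq\frac{2\norm\psi^2}{m^5}.
\end{equation}
Next set
\[
 e(u)=\int X_ur_u\,dP_0,\qquad d(u,v)=\int X_ur_ub_v\,dP_0,\qquad N^2=\E_u\norm{X_ur_u}^2.
\]
Then $\norm e\leq N$. Bessel's inequality for the family $(b_v)$ and the bound on $\tau(v\mid u)$ give $\E_\tau d(u,v)^2\leq m^{-4}N^2$.

By \eqref{eq:rows}, by \eqref{eq:star} with $J=1$, and by the definition of $\Gamma$ on pairs of decoys,
\begin{align*}
 \Gamma[\psi,\psi]&=a^2-\pi\norm{a+t_1+t_2}^2,\\
 \Gamma[X,\psi]&=3\pi\ip e{a+t_1+t_2},\\
 \Gamma[X,X]&=\frac\pi2\,\E_\tau\big[\{e(u)+d(u,v)\}\{e(v)+d(v,u)\}\big]
 \geq\frac\pi2\Big\{\E_\tau e(u)e(v)-\frac{3N^2}{m^2}\Big\}.
\end{align*}
Let $\Pi$ be the orthogonal projection onto the additive functions $u\mapsto\sum_l\varphi_l(u_l)$. With $\overline e=\E_ue(u)$, independence of the five coordinates gives
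\[
 \E_\tau e(u)e(v)=\frac15\sum_{l=1}^5\norm{\E(e\mid u_l)}^2
 =\overline e^{\,2}+\frac15\norm{\Pi e-\overline e}^2\geq\frac15\norm{\Pi e}^2.
\]
The function $a+t_1$ is additive, so this positive term absorbs the main cross term:
\[
 6\pi\ip e{a+t_1}+\frac\pi{10}\norm{\Pi e}^2\geq-90\pi\norm{a+t_1}^2\geq-180\pi\big(a^2+\norm{t_1}^2\big).
\]
For the other cross term, $6\pi\ip e{t_2}\geq-3\pi m^{-2}N^2-3\pi m^2\norm{t_2}^2$. Substitute these bounds into $\Gamma[h,h]=\Gamma[\psi,\psi]+2\Gamma[X,\psi]+\Gamma[X,X]$, and then use \eqref{eq:t12} and $\pi\leq1/200$:
\begin{align}
 \Gamma[h,h]&\geq(1-183\pi)a^2-183\pi\norm{t_1}^2-3\pi(1+m^2)\norm{t_2}^2-\frac{5\pi N^2}{m^2}\notag\\
 &\geq-\frac{22\pi}m\norm\psi^2-\frac{5\pi N^2}{m^2}.\label{eq:quad}
\end{align}

It remains to compare the last two terms with
\[
 \int h^2\,d\mu=(1-4\pi)\norm\psi^2+3\pi\,\E_u\int h(\cdot,u)^2r_u\,dP_0.
\]
Clearly $\norm\psi^2\leq2\int h^2d\mu$. Since $r_u\leq4/3$ and $X_u=h(\cdot,u)-\psi$,
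\[
 \pi N^2\leq\frac{8\pi}3\,\E_u\int h(\cdot,u)^2r_u\,dP_0+\frac{32\pi}9\norm\psi^2\leq\int h^2\,d\mu.
\]
Because $T\leq m$, we have $44\pi/m+5/m^2\leq\delta$. Thus \eqref{eq:quad} implies \eqref{eq:almostpsd}.
\end{proof}

Normalize $\Gamma$ and $\mu$ by $1-\pi$ to obtain probability mass functions $\nu$ on $\cS\times\cS$ and $\mu_1$ on $\cS$. By \eqref{eq:rows}, both marginals of $\nu$ equal $\mu_1$. The Markov kernel $K(s,s')=\nu(s,s')/\mu_1(s)$ is reversible, and by \eqref{eq:almostpsd} its eigenvalues lie in $[-\delta,1]$. For $J\geq0$, define the star law
\[
 B_J(s_0,\ldots,s_J)=\mu_1(s_0)\prod_{j=1}^JK(s_0,s_j).
\]

\subsection{Realization on a sparse graph}
The next lemma samples a sparse graph from a tensor power of $K$. Sampling from a high-dimensional model graph is a familiar source of examples for vector coloring \citep{feige2004}. We control the sampling error by Grothendieck's inequality, following \citet{guedon2016}. That inequality states that, for a real matrix $M$ and vectors of norm at most one,
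\[
 \Big|\sum_{i,j}M_{ij}\ip{v_i}{v_j}\Big|\leq2\max_{a,a'\in\{\pm1\}^n}\sum_{i,j}M_{ij}a_ia'_j.
\]

\begin{lemma}[Sparse realization]\label{lem:graph}
There is an integer $\Delta$, depending only on $\delta$, with the following property. For every $\eta>0$, there are a graph $H$ and random labels $S_i\in\cS$ on its vertices such that
\begin{enumerate}
\item[(i)] $H$ has at least one edge, maximum degree at most $\Delta$, and no cycle of length three or four;
\item[(ii)] the complement $G$ of $H$ satisfies $\vartheta(G)\geq1/(3\delta)$;
\item[(iii)] for every $i$, the law of $(S_i,(S_j)_{j\in H(i)})$ is within total variation distance $\eta$ of $B_{|H(i)|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D=\lceil(42/\delta)^2\rceil$ and $\Delta=D^2+D$. Choose $L$ so large that, for every $J\leq\Delta$, the empirical law of $L$ independent draws from $B_J$ is within $\eta$ of $B_J$ with probability at least $1-1/\Delta$. Let $\mu_L=\mu_1^{\otimes L}$ and $\nu_L=\nu^{\otimes L}$, and define
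\[
 \Lambda(\sigma,\sigma')=\frac{\nu_L(\sigma,\sigma')}{\mu_L(\sigma)\mu_L(\sigma')},\qquad\sigma,\sigma'\in\cS^L.
\]
For $n\geq D\max\Lambda$, draw independent types $\sigma_1,\ldots,\sigma_n$ from $\mu_L$. Given the types, join each pair of distinct vertices independently with probability $\omega_{ij}=D\Lambda(\sigma_i,\sigma_j)/n$. Let $A$ be the adjacency matrix. All limits below are taken as $n\to\infty$ with the other parameters fixed.

\emph{Vector bound.} Every eigenvalue of $K^{\otimes L}$ is a product of numbers in $[-\delta,1]$ and is therefore at least $-\delta$. Let $n_\sigma$ be the number of vertices of type $\sigma$. For vectors with $\norm{v_i}\leq1$, apply this eigenvalue bound coordinatewise to $h(\sigma)=\mu_L(\sigma)^{-1}\sum_{i:\sigma_i=\sigma}v_i$. It gives
\[
 \sum_{i,j}\Lambda(\sigma_i,\sigma_j)\ip{v_i}{v_j}
 =\sum_{\sigma,\sigma'}\nu_L(\sigma,\sigma')\ip{h(\sigma)}{h(\sigma')}
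 \geq-\delta\sum_\sigma\frac{n_\sigma^2}{\mu_L(\sigma)}.
\]
The diagonal terms on the left total $O(n)$, and $n_\sigma/n\to\mu_L(\sigma)$ in probability. Thus, with probability tending to one, the types satisfy
\begin{equation}\label{eq:meanform}
 \Big|\sum_{i\neq j}\omega_{ij}-nD\Big|\leq n,\qquad
 \sum_{i\neq j}\omega_{ij}\ip{v_i}{v_j}\geq-\delta nD-n
\end{equation}
simultaneously for all such vectors.

Condition on types satisfying \eqref{eq:meanform}. For fixed $a,a'\in\{\pm1\}^n$, the quantity $\sum_{i\neq j}(A_{ij}-\omega_{ij})a_ia'_j$ is a sum over unordered pairs of independent centered terms. These terms are bounded by $2$ and have total variance at most $4nD$. By Bernstein's inequality, the sum exceeds $5n\sqrt D$ with probability at most
\[
 \exp\Big\{-\frac{25n^2D}{8nD+20n\sqrt D/3}\Big\}\leq e^{-5n/3}.
\]
Since $5/3>\log4$, a union bound covers all $4^n$ pairs $(a,a')$. Combining it with Grothendieck's inequality and \eqref{eq:meanform}, we obtain, with probability tending to one,
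\begin{equation}\label{eq:sampleform}
 \sum_{i,j}A_{ij}\geq nD-n-5n\sqrt D,\qquad
 \sum_{i,j}A_{ij}\ip{v_i}{v_j}\geq-\delta nD-n-10n\sqrt D
\end{equation}
for all vectors of norm at most one.

\emph{Deletion.} We now average over the types as well as the edges. Since $\sum_{\sigma'}\mu_L(\sigma')\Lambda(\sigma,\sigma')=1$, the degree of a vertex $i$ is binomial with parameters $n-1$ and $D/n$, and its neighbor set is independent of $\sigma_i$. Given that this set has $J$ specified members, the $L$ coordinates of the types of $i$ and its neighbors are independent draws from $B_J$.

Call $i$ bad if its degree $J$ exceeds $\Delta$, or if the empirical law of those $L$ draws is farther than $\eta$ from $B_J$. The expected total degree of the bad vertices is at most
\[
 n\Big\{\frac{\E\deg(i)^2}\Delta+\Delta\cdot\frac1\Delta\Big\}\leq2n.
\]
The expected number of edges on cycles of length three or four is $O(1)$, because $\omega_{ij}=O(1/n)$. Delete the bad vertices and all edges on such cycles. By Markov's inequality, at most $5n$ edges are lost with probability at least $3/5-o(1)$. Fix a large $n$ and an outcome for which this event and \eqref{eq:sampleform} both hold, and call the remaining graph $H$.

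Deletion changes each sum in \eqref{eq:sampleform} by at most $10n$. Since $\sqrt D\geq42/\delta$, the adjacency matrix $A'$ of $H$ satisfies
\begin{equation}\label{eq:finalform}
 \sum_{i,j}A'_{ij}\geq nD-16n\sqrt D\geq\frac{nD}2,\qquad
 \sum_{i,j}A'_{ij}\ip{v_i}{v_j}\geq-\delta nD-21n\sqrt D\geq-\frac32\delta nD.
\end{equation}
In particular, (i) holds and $t=\vartheta(G)\geq\alpha(G)=2$. Let $\Sigma$ attain \eqref{eq:thetamin}. Then $(\Sigma-\one\one\tp/t)/(1-1/t)$ is the Gram matrix of unit vectors with $\ip{v_i}{v_j}=-1/(t-1)$ on every edge of $H$. Substitution into \eqref{eq:finalform} gives $1/(t-1)\leq3\delta$, which proves (ii).

Finally, with the graph and the types fixed, choose $\ell$ uniformly from $[L]$ and let $S_i$ be the $\ell$th coordinate of $\sigma_i$. For every remaining vertex, the labels on its original star have a law within $\eta$ of the corresponding star law. Removing leaves takes marginals of both laws and cannot increase their distance. This proves (iii).
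\end{proof}

\subsection{Exact independence}
We remove the error $\eta$ by mixing in a law with opposite Fourier coefficients, as \citet{alon2003} do for almost $k$-wise independence. Here the tolerance must not depend on the number of vertices, so we cancel many coefficients at once.

The characters of the cube $\cX^V$ are the products of subsets of its coordinates. The support of a character is the set of vertices from which it uses a coordinate. Call $\chi$ a \emph{star character} of $H$ if its support contains a vertex $i$ and is contained in $\{i\}\cup H(i)$. The support of a star character is nonempty and connected in $H$.

\begin{lemma}[Local correction]\label{lem:exact}
There is an integer $C$, depending only on $\Delta$ and $|\cX|$, with the following property. Let $H$ be a graph on $V$ with maximum degree at most $\Delta$. Let $Q_1$ be a law on $\cX^V$ with $|\int\chi\,dQ_1|\leq1/C$ for every star character. Then there is a law $Q_2$ with $\int\chi\,dQ_2=-\int\chi\,dQ_1$ for every star character.
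\end{lemma}
\begin{proof}
Say that two star characters conflict if their supports intersect or are joined by an edge. Each conflicts with fewer than $C$ others, for some $C$ depending only on $\Delta$ and $|\cX|$. Greedy coloring partitions the star characters into $C$ classes $\mathcal A_1,\ldots,\mathcal A_C$, possibly empty, with no conflict inside a class. For each class, the function
\[
 \prod_{\chi\in\mathcal A_j}\Big\{1-C\Big(\int\chi\,dQ_1\Big)\chi\Big\}
\]
is nonnegative. In its expansion, a product of two or more characters has nonempty, disconnected support, so it is neither constant nor a star character. The function is therefore a probability density with respect to the uniform law. Its coefficient at a star character $\chi$ is $-C\int\chi\,dQ_1$ if $\chi\in\mathcal A_j$, and is zero otherwise. Let $Q_2$ be the average of these $C$ laws.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:planted}}
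Take $\Delta$ from Lemma~\ref{lem:graph}, then $C$ from Lemma~\ref{lem:exact}, and then apply Lemma~\ref{lem:graph} with $\eta=1/(2C)$. The resulting graph $G$ has $\alpha(G)=2$ and $\vartheta(G)\geq1/(3\delta)=mT/18$. Let $Q_{\rm loc}$ be the joint law of the $\cX$-components of the labels $S_i$, and put
\[
 Q_1=(1-\pi)Q_{\rm loc}+\pi\,\E_uP_u^{\otimes V}.
\]
Under $B_J$, identity \eqref{eq:rows} says that the $\cX$-components of the leaves are independent with density $p_y$, given the central state $(x_0,y)$. Hence the marginal of $Q_1$ on each star of $H$ is within $\eta$ of the law \eqref{eq:star}. Under that law, every character that involves the center has mean zero. Thus $|\int\chi\,dQ_1|\leq2\eta=1/C$ for every star character.

Let $Q_2$ be given by Lemma~\ref{lem:exact}, and set $Q_0=(Q_1+Q_2)/2$. This law has the required mixture form, and all its star coefficients vanish. By Fourier inversion on $\{i\}\cup H(i)$, the observation at $i$ has law $P_0$ and is independent of the observations in $H(i)$ jointly.

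Suppose that $A$ and $B$ are disjoint, nonempty, and not joined by an edge of $G$. Then every vertex of $A$ is adjacent in $H$ to every vertex of $B$. Since $H$ has no cycle of length four, one of these sets is a single vertex $i$, and the other lies in $H(i)$. Thus \eqref{eq:model} holds. \qed

\section{Minimax lower bounds}
\subsection{Proof of Proposition~\ref{prop:lower}}
Write $\vartheta=\vartheta(G)$ and let $\Sigma$ attain \eqref{eq:thetamin}. Take $W=[-1,1]$, $\cZ=\{\pm1\}$, and $f(w,z)=-wz$. Put $a=1/(2\sqrt\vartheta)$. Under the two hypotheses, draw
\[
 Y\sim N(\pm a,1/\vartheta),\qquad Y'\sim N_n(0,\Sigma-\one\one\tp/\vartheta)
\]
independently, and set $Z_i=\operatorname{sign}(Y+Y'_i)$. The Gaussian vector $Y\one+Y'$ has covariance $\Sigma$, so the sample is $G$-dependent.

The standard normal density is at most $0.4$ everywhere and at least $0.35$ on $[-1/2,1/2]$. Hence $\E_\pm Z_i=\pm\kappa$ with $\kappa\geq0.35/\sqrt\vartheta$. The total variation distance between the two sample laws is at most that between the two laws of $Y$, which is at most $0.4$. The excess risks are $\kappa(1\mp w)$. Their average for any estimator is
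\[
 \kappa\big\{1-\tfrac12(\E_+\widehat w-\E_-\widehat w)\big\}\geq0.6\,\kappa\geq\frac1{5\sqrt\vartheta}.
\]
This proves the proposition. \qed

\subsection{Planted-block submodel}
\begin{lemma}\label{lem:blocks}
There is an absolute constant $c_1>0$ such that the graph of Proposition~\ref{prop:planted} satisfies
\[
 \cR_\beta(G)\geq c_1\min\{m^{-1/2},\beta/T\}.
\]
The bound holds for a problem of dimension $5mT$.
\end{lemma}

\begin{proof}
\emph{The problem.} Let $\cZ=\cX^T$, with blocks $x_r=(g_r,b_r)$ for $r\in[T]$. Put $h=(5T)^{-1/2}$ and
\[
 W=\Big\{w\in[0,\infty)^{[T]\times[5]\times[m]}:\ \sum_{a=1}^mw_{r,l,a}\leq h\ \text{ for all }r,l\Big\}.
\]
This set lies in the unit ball. For $w\in W$, the linear form $\ell_{r,u}(w)=\sum_{l=1}^5w_{r,l,u_l}$ takes values in $[0,5h]$. Define a penalty and its Moreau envelope by
\begin{align*}
 \Omega(w,z)&=\max\Big(\{0\}\cup\Big\{\frac{\ell_{r,u}(w)-4h}{\sqrt5}:\ b_{r,u}=-1\Big\}\Big),\\
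 \Omega_\beta(w,z)&=\min_{w'\in\RR^{5mT}}\Big\{\Omega(w',z)+\frac\beta2\norm{w-w'}^2\Big\},
\end{align*}
with $\Omega_\infty=\Omega$. The function $\Omega$ is convex and $1$-Lipschitz. Its envelope has the same properties, is $\beta$-smooth, and satisfies $0\leq\Omega_\beta\leq\Omega$. Therefore the loss
\[
 f(w,z)=\frac12\Big\{-\frac h{\sqrt m}\sum_{r,l,a}g_{r,l,a}w_{r,l,a}+\Omega_\beta(w,z)\Big\}
\]
satisfies Assumption~\ref{ass:loss}.

Suppose that $b_{r,u}=-1$ and $\ell_{r,u}(w)\geq9h/2$. Then $\Omega(w,z)\geq1/(10\sqrt T)$. Considering separately the points $w'$ within and beyond distance $1/(20\sqrt T)$ from $w$ gives
\begin{equation}\label{eq:penalty}
 \Omega_\beta(w,z)\geq\zeta:=\min\Big\{\frac1{20\sqrt T},\frac\beta{800T}\Big\}.
\end{equation}

\emph{The alternatives.} For $\theta\in(U\cup\{0\})^T$, generate the $T$ blocks of the sample independently. Block $r$ has law $Q_0$ if $\theta_r=0$ and law $P_{\theta_r}^{\otimes V}$ otherwise. Each block is $G$-dependent, so the whole sample is $G$-dependent with marginal $\bigotimes_rP_{\theta_r}$. Let $F_\theta$ be the corresponding population risk.

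Define $w^\theta\in W$ by $w^\theta_{r,l,a}=h$ if $\theta_r\neq0$ and $a$ is the $l$th coordinate of $\theta_r$, and by $w^\theta_{r,l,a}=0$ otherwise. Then $\ell_{r,u}(w^\theta)\leq4h$ unless $u=\theta_r$, in which case $b_{r,u}=1$ almost surely. Thus $w^\theta$ incurs no penalty. By \eqref{eq:pu},
\begin{equation}\label{eq:excess}
 2\{F_\theta(w)-F_\theta(w^\theta)\}
 =\frac h{10\sqrt m}\sum_{r:\theta_r\neq0}\{5h-\ell_{r,\theta_r}(w)\}+\E_\theta\Omega_\beta(w,Z).
\end{equation}
Every term is nonnegative on $W$. An active block with $\ell_{r,\theta_r}(w)<9h/2$ contributes at least $1/(100T\sqrt m)$. If $\ell_{r,u}(w)\geq9h/2$ for some null block $r$ and some $u$, then $b_{r,u}=-1$ with probability $1/2$, and \eqref{eq:penalty} bounds the last term below by $\zeta/2$.

\emph{The Bayes risk.} Draw the $\theta_r$ independently, equal to $0$ with probability $1/2$ and uniform on $U$ otherwise. Put $\pi'=\pi/2=1/(400T)$. We generate the data through independent tags $y_r$. If $\theta_r\neq0$, let $y_r=\theta_r$. If $\theta_r=0$, let $y_r$ be uniform on $U$ with probability $\pi'$, and let $y_r=0$ otherwise. Draw block $r$ from $P_{y_r}^{\otimes V}$ if $y_r\neq0$, and from $Q'$ if $y_r=0$. By Proposition~\ref{prop:planted}, this gives the correct law for each $\theta$.

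Given the tags, the data are independent of $\theta$. Condition on the tags, the data, and the randomness of the estimator, so that $\widehat w$ is fixed. Among the blocks with $y_r\neq0$, the events $\{\theta_r=0\}$ are then independent, each with probability
\[
 \rho=\frac{\pi'}{1+\pi'}\in\Big[\frac1{401T},\frac1{400T}\Big].
\]
On the complementary event, $\theta_r=y_r$. Let $T_1$ be the number of these blocks with $\ell_{r,y_r}(\widehat w)<9h/2$, and let $T_2$ be the number of the others. Since $\rho T_2\leq1$, we have $1-(1-\rho)^{T_2}\geq\rho T_2/2$. The conditional expectation of \eqref{eq:excess} at $w=\widehat w$ is therefore at least
\[
 \frac{(1-\rho)T_1}{100T\sqrt m}+\frac\zeta2\big\{1-(1-\rho)^{T_2}\big\}
 \geq\frac{T_1+T_2}T\min\Big\{\frac1{200\sqrt m},\frac\zeta{1604}\Big\}.
\]
Now $\E(T_1+T_2)\geq T/2$, and $T^{-1/2}\geq m^{-1/2}$. The Bayes excess risk is thus at least an absolute constant times $\min\{m^{-1/2},\beta/T\}$. The maximum over $\theta$ is at least this average.
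\end{proof}

\subsection{Completion of Theorem~\ref{thm:lower}}
Write $\phi=\phi_\beta(t)$, so that $t^{-1/2}\leq\phi\leq t^{-1/4}$. Choose
\[
 m=18\lceil\phi^{-2}\rceil,\qquad T=\lceil t\phi^2\rceil.
\]
Since $1\leq t\phi^2\leq\phi^{-2}$, these integers satisfy
\[
 T\leq m,\qquad m\leq36\phi^{-2},\qquad T\leq2t\phi^2,\qquad 18t\leq mT\leq72t.
\]
Proposition~\ref{prop:planted} gives a graph $G_0$ with $\alpha(G_0)=2$ and $\vartheta(G_0)\geq t$. Delete vertices one at a time for as long as the Lov\'asz number is at least $t+1$. The resulting induced subgraph $G$ has $\alpha(G)\leq2$ and $t\leq\vartheta(G)<t+1$. An estimator for $G$ can be used on $G_0$ by ignoring the deleted observations, so every lower bound for $G_0$ holds for $G$ with the same problem.

If $\phi=t^{-1/2}$, Proposition~\ref{prop:lower} gives $\cR_\beta(G)\geq1/(5\sqrt{t+1})\geq\phi/8$. Otherwise $\phi^3\leq\beta/t$, so $\beta/T\geq\phi/2$. Since $m^{-1/2}\geq\phi/6$, Lemma~\ref{lem:blocks} gives $\cR_\beta(G)\geq c_1\phi/6$, in dimension at most $360t$. The last assertion of the theorem follows from Corollary~\ref{cor:rate}, because $\phi_\beta$ is nonincreasing. \qed

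\section{Proofs for the effective sample size}
\subsection{Proof of Corollary~\ref{cor:matching}}
Part (a) follows from $\frac15\vartheta(G)^{-1/2}\leq\cR(G)\leq2\vartheta(G)^{-1/4}$.

For part (b), write $\vartheta=\vartheta(G)$. The lower bound is Proposition~\ref{prop:lower} with $\vartheta(kG)=k\vartheta$. For the upper bound, put $S=\lfloor k/2\rfloor\geq1$ and form $S$ groups, with $\lceil k2^{-s-1}\rceil$ copies of $G$ in group $s$. This uses at most $k/2+S\leq k$ copies, and $\vartheta_s\geq2^{-s-1}k\vartheta$. Since $\sum_{s\geq1}(s+1)2^{-s-1}=3/2$, Theorem~\ref{thm:units} gives
\[
 \cR(kG)\leq6\cdot2^{3/2}\,(k\vartheta)^{-1/2}\,(k\vartheta)^{2^{-S-1}}.
\]
The condition on $k$ implies $2^S\geq\log_2\vartheta$, and $k\leq2S+1$ implies $2^S\geq\log_2k$. The last factor is therefore at most $2$, and $12\cdot2^{3/2}<34$.

For part (c), let $M$ be the adjacency matrix of $G$. The matrix $A=(\one\one\tp-I-M)/(n-1-\Delta)$ satisfies the conditions of Proposition~\ref{prop:spectral} with $\rho=2(1+C\sqrt\Delta)/(n-1)$. This gives the upper bound. The admissible matrix $\Sigma=I+M/(C\sqrt\Delta)$ satisfies $\Sigma\succeq(\sqrt\Delta/C)\one\one\tp/n$, so $\vartheta(G)\leq Cn/\sqrt\Delta$ by \eqref{eq:thetamin}. Proposition~\ref{prop:lower} gives the lower bound. \qed

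\subsection{Proof of Corollary~\ref{cor:super}}
Take $G_t$ from Theorem~\ref{thm:lower} with $\beta=\infty$. That theorem and Corollary~\ref{cor:rate} give $\cR(G_t)\asymp t^{-1/4}$. Theorem~\ref{thm:units} with $k=2$ gives $\cR(2G_t)\leq6t^{-3/8}$. Hence $\cR(2G_t)/\cR(G_t)=O(t^{-1/8})$. If $\cR\asymp N^{-1/2}$ and $N(2G)\leq CN(G)$ held for all graphs, this ratio would be bounded away from zero, which is a contradiction. \qed

\end{document}
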